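# A SHORT CONVERGENCE PROOF OF THE AUGMENTED LAGRANGE METHOD FOR CONVEX SECOND-ORDER CONE COUPLED CONSTRAINED VARIATIONAL INEQUALITIES WITH A MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Wang, Wang, Sun, Sun and Yuan for the second-order cone coupled constrained variational inequality (SOCCCVI) problem. The operator is monotone and continuous on segments, and some solution has a Lagrange multiplier. The constraint function is symmetric, differentiable in its second variable, and cone-convex both in that variable and on the diagonal. One inequality yields the boundedness of the iterates, their convergence and a condition that identifies the limit. Four of the assumptions are used in the original argument but are not spelled out in the original statement. Examples show that the theorem fails if any one of them is omitted.

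**Key words:** *second-order cone, coupled constraints, variational inequality, augmented Lagrange method, Minty solution*

**Mathematics Subject Classification:** *47J20, 65K15*

## 1 Introduction

Let $\Omega\subseteq\Re^n$ be closed and convex, let $F:\Re^n\to\Re^n$ and $g:\Re^n\times\Re^n\to\Re^m$, and let $\mathcal K\subseteq\Re^m$ be a product of second-order cones $\{(u_1;\bar u)\mid u_1\ge\|\bar u\|\}$. The SOCCCVI problem asks for a point $x^*\in C(x^*)$ such that

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C(x^*),\tag{1.1}$$

where

$$C(x)=\{y\in\Omega\mid -g(x,y)\in\mathcal K\}.$$

Antipin [1, 2] studied the case $\mathcal K=\Re^m_+$. He observed that a symmetric constraint can be handled through its diagonal

$$h(x):=g(x,x).$$

Wang, Wang, Sun, Sun and Yuan [9] carried his augmented Lagrange method over to second-order cones. Their Theorem 4.1 asserts convergence to a solution when (1.1) is solvable, $F$ is monotone, $g$ is symmetric and differentiable in $y$, and $h$ is convex.

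That statement has to be read with four conventions on which the argument in [9] relies.

1. Convexity of $h$ is taken with respect to $\mathcal K$. This is used in [9, (3.6) and (4.6)].
2. The map $g(x,\cdot)$ is convex in the same sense. This is used to return from [9, (3.3)] to [9, (3.2)].
3. The operator $F$ is continuous. This is used to pass to the limit in [9, (4.3)].
4. The solution has a Lagrange multiplier. This is taken for granted in [9, (3.1)].

Without any one of them the statement is false. We prove the theorem with these conventions made explicit, and with continuity of $F$ required only on segments.

The closest general approach is due to Rockafellar [7, 8], who treats proximal multiplier methods as proximal point iterations. To follow it here, one shows that the Karush-Kuhn-Tucker (KKT) operator is maximal monotone, invokes the proximal point theorem, and translates the KKT system back into (1.1). The proof in [9] instead goes through several reformulations and a chain of estimates, and takes limits in the KKT system. It quotes a formula for $\nabla h$, needs $\nabla_y g$ to be continuous, and leaves unargued the step from accumulation points to the whole sequence.

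Our proof removes the derivative at the first step and never returns to the KKT system. What remains is the single inequality (4.3), in which the constraint terms are visibly skew-symmetric. We need no maximal monotonicity, no proximal point theorem, no complementarity relation and no summation. Neither joint differentiability of $g$ nor continuity of $\nabla_y g$ is used.

Several ingredients are borrowed. For uncoupled constraints, a Lagrangian bifunction of the form (3.2) was used by Iusem and Nasri [3]. The weak formulation (3.4) goes back to Minty [5], and Zhao, Zhu and Zhang [10] use a primal-dual version of it for uncoupled conic constraints. The closing argument with decreasing distances is the classical one for proximal methods [4, 7]. What we add is their combination for coupled constraints, a direct proof of Antipin's diagonal inequality from partial derivatives, and the test point in Lemma 3.1, which leads from the weak formulation straight to (1.1).

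Section 2 collects the preliminaries and Section 3 transforms the problem. Section 4 recalls the method and proves the theorem. Section 5 gives the four counterexamples, which play no part in the proof.

## 2 Preliminaries

We use only that $\mathcal K$ is a closed convex self-dual cone: $u\in\mathcal K$ if and only if $\langle q,u\rangle\ge0$ for all $q\in\mathcal K$. The projection $\Pi$ onto $\mathcal K$ is nonexpansive, and $\Pi(u)$ is the point of $\mathcal K$ characterized by

$$\langle\Pi(u)-u,\,q-\Pi(u)\rangle\ge0,\quad\forall q\in\mathcal K.\tag{2.1}$$

The function $\theta(u)=\frac12\|\Pi(u)\|^2$ is convex and $\nabla\theta=\Pi$ (Moreau [6]). Indeed, $q=0$ and $q=2\Pi(u)$ in (2.1) give $\langle\Pi(u),u\rangle=\|\Pi(u)\|^2$. Hence $\theta(u)=\max_{q\in\mathcal K}\{\langle q,u\rangle-\frac12\|q\|^2\}$, with maximizer $\Pi(u)$, and so

$$\langle\Pi(u),v\rangle\le\theta(u+v)-\theta(u)\le\langle\Pi(u+v),v\rangle.$$

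**Definition 2.1.** The map $g$ is *symmetric* if $g(x,y)=g(y,x)$ for all $x,y\in\Re^n$. A map $G$ into $\Re^m$ is *$\mathcal K$-convex* if $\langle q,G(\cdot)\rangle$ is convex for every $q\in\mathcal K$.

For $\mathcal K=\Re^m_+$, the latter notion is componentwise convexity. Throughout, $F$ is monotone on $\Omega$, $g$ is symmetric, and $g(x,\cdot)$ is differentiable for every $x$, with transposed Jacobian $\nabla_y g(x,\cdot)$. In Sections 2–4 we also adopt the four conventions, in the following form.

- **(A1)** $h$ is $\mathcal K$-convex on $\Omega$.
- **(A2)** $g(x,\cdot)$ is $\mathcal K$-convex on $\Re^n$ for every $x\in\Re^n$.
- **(A3)** The restriction of $F$ to each segment in $\Omega$ is continuous.
- **(A4)** Some solution $x^*$ of (1.1) has a multiplier $p^*$, in the sense of (3.1) below.

**Lemma 2.2.** *For $x,y\in\Omega$ and $p\in\mathcal K$,*

$$2\langle\nabla_y g(x,x)p,\,y-x\rangle\le\langle p,\,h(y)-h(x)\rangle.\tag{2.2}$$

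*In particular, $\langle p,h(\cdot)\rangle$ is lower semicontinuous on $\Omega$.*

*Proof.* Put $\psi(s,t)=\langle p,g(x+s(y-x),x+t(y-x))\rangle$. By symmetry, $\psi$ is differentiable in each variable separately, and both partial derivatives at the origin equal $\langle\nabla_y g(x,x)p,y-x\rangle$. For $0<t\le1$ and $\varepsilon>0$, (A1) and then (A2) give

$$\psi(1,1)-\psi(0,0)\ge\frac{\psi(t,t)-\psi(0,0)}t\ge\frac{\psi(t,0)-\psi(0,0)}t+\frac{\psi(t,0)-\psi(t,-\varepsilon)}\varepsilon.$$

Letting $t\downarrow0$ and then $\varepsilon\downarrow0$ proves (2.2). Letting $y\to x$ in (2.2) proves the last claim. □

## 3 Transformation of the SOCCCVI Problem

Let $Z=\Omega\times\mathcal K$, and write its points as $z=(x,p)$ and $w=(y,q)$. A vector $p^*\in\mathcal K$ is a *multiplier* for $x^*$ if

$$\langle F(x^*)+\nabla_y g(x^*,x^*)p^*,\,y-x^*\rangle\ge0,\qquad\langle-h(x^*),\,q-p^*\rangle\ge0,\qquad\forall(y,q)\in Z.\tag{3.1}$$

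These are the first-order conditions for a saddle point of $\langle F(x^*),y-x^*\rangle+\langle q,g(x^*,y)\rangle$ on $Z$. Define

$$B(z,w)=2\langle F(x),y-x\rangle+\langle p,h(y)\rangle-\langle q,h(x)\rangle.\tag{3.2}$$

Exchanging $z$ and $w$ reverses the sign of the part containing $h$. Since $F$ is monotone,

$$B(z,w)+B(w,z)=-2\langle F(x)-F(y),x-y\rangle\le0.\tag{3.3}$$

In place of the solution set of (1.1), we work with

$$S=\{z\in Z\mid B(w,z)\le0\ \text{ for all }w\in Z\}.\tag{3.4}$$

**Lemma 3.1.** *If $z=(x,p)\in S$, then $x$ solves (1.1).*

*Proof.* Taking $w=(x,p+q)$ gives $\langle q,h(x)\rangle\le0$ for all $q\in\mathcal K$, so $x\in C(x)$. Let $y\in C(x)$ and $x_t=(1-t)x+ty$ with $0<t<1$. By symmetry and convexity in each variable,

$$\langle p,h(x_t)\rangle\le(1-t)^2\langle p,h(x)\rangle+2t(1-t)\langle p,g(x,y)\rangle+t^2\langle p,h(y)\rangle,$$

and the middle term is nonpositive. The test point $w=(x_t,(1-t)^2p)$ therefore gives

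$$0\le-B(w,z)\le2t\langle F(x_t),y-x\rangle+t^2\langle p,h(y)\rangle.$$

Divide by $2t$ and let $t\downarrow0$, using (A3). □

## 4 The Augmented Lagrange Method

Fix $\alpha>0$ and $(x^1,p^1)\in Z$. The method of [9] is

$$\begin{aligned}&x^{k+1}\in\arg\min\{\tfrac12\|y-x^k\|^2+\alpha\mathcal M(x^{k+1},y,p^k)\mid y\in\Omega\},\\&p^{k+1}=\Pi(p^k+\alpha h(x^{k+1})),\end{aligned}\tag{4.1}$$

where

$$\mathcal M(x,y,p)=\langle F(x),y-x\rangle+\frac1{2\alpha}\|\Pi(p+\alpha g(x,y))\|^2-\frac1{2\alpha}\|p\|^2.$$

The first line is implicit. As in [9], the theorem concerns any sequence $z^k=(x^k,p^k)$ that satisfies (4.1).

Write $z=(x,p)$ for $z^{k+1}$ and $z'=(x',p')$ for $z^k$. Since $\nabla\theta=\Pi$, the first-order condition for the minimum in (4.1) and the inequality (2.1) read

$$\begin{aligned}&\langle x-x'+\alpha F(x)+\alpha\nabla_y g(x,x)p,\,y-x\rangle\ge0,&&\forall y\in\Omega,\\&\langle p-p'-\alpha h(x),\,q-p\rangle\ge0,&&\forall q\in\mathcal K.\end{aligned}\tag{4.2}$$

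On $\Re^n\times\Re^m$ we use the inner product $[z,w]=2\langle x,y\rangle+\langle p,q\rangle$ and its norm $|\cdot|$.

**Theorem 4.1.** *Suppose that $\Omega$ is closed and convex, $F$ is monotone, $g$ is symmetric and differentiable in its second variable, and (A1)–(A4) hold. Then, for every $\alpha>0$, each sequence $\{(x^k,p^k)\}$ satisfying (4.1) converges, and the limit of $\{x^k\}$ solves the SOCCCVI problem (1.1).*

*Proof.* Add twice the first line of (4.2) to the second, and apply (2.2) and then (3.3):

$$[z-z',\,z-w]\le\alpha B(z,w)\le-\alpha B(w,z),\quad\forall w\in Z.\tag{4.3}$$

By (3.1), the system (4.2), and hence (4.3), also holds for $z=z'=(x^*,p^*)$. Thus $(x^*,p^*)\in S$.

For any $w\in S$ we have $B(z^{k+1},w)\le0$. So (4.3) gives $[z^{k+1}-z^k,z^{k+1}-w]\le0$, that is,

$$|z^{k+1}-z^k|^2\le|z^k-w|^2-|z^{k+1}-w|^2.\tag{4.4}$$

Therefore $|z^k-w|$ decreases to a limit. As $S\ne\emptyset$, the sequence $\{z^k\}$ is bounded and $z^{k+1}-z^k\to0$.

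Let $\bar z\in Z$ be an accumulation point. For each fixed $w\in Z$, the left side of (4.3) tends to zero along the iterates, and $B(w,\cdot)$ is lower semicontinuous by Lemma 2.2. Hence $B(w,\bar z)\le0$, that is, $\bar z\in S$. By (4.4), $|z^k-\bar z|$ is nonincreasing. It tends to zero along a subsequence, so $z^k\to\bar z$. Lemma 3.1 finishes the proof. □

**Remark 4.2.** The argument in [9] also takes as given the formula $\nabla h(x)=2\nabla_y g(x,x)$, which is the chain rule when $g$ is jointly differentiable. If this formula is granted, (2.2) is just the gradient inequality for $\langle p,h(\cdot)\rangle$. Then (A2) is needed only on $\Omega\times\Omega$, and only in Lemma 3.1.

In that setting the proof gives $z^k\to(\bar x,\bar p)\in S$ even without (A2), and the limit satisfies (3.1). The choice $w=(\bar x,q)$ in (3.4) gives the second inequality of (3.1). The choice $w=(\bar x+t(y-\bar x),\bar p)$ gives the first, after division by $2t$ and passage to the limit $t\downarrow0$.

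## 5 Examples

In each example $\alpha=1$, $F$ is monotone, $g$ is a symmetric polynomial map, every component of $h$ is convex, and (1.1) is solvable. Thus the hypotheses printed in [9, Theorem 4.1] hold, with convexity read componentwise. Exactly one of (A1)–(A4) fails, and so does the conclusion.

**Example 5.1** (without (A1)). Let $\Omega=\Re$, $\mathcal K=\{(u_1;u_2)\mid u_1\ge|u_2|\}$, $F=0$ and

$$g(x,y)=(-1;\,xy-2).$$

The point $1$ is a solution with multiplier $0$. Take $x^k=(-1)^k$ and $p^k=(2;-2)$. The multiplier update holds because $\Pi(1;-3)=(2;-2)$. The objective in (4.1) is convex, and its derivative at $y=x^{k+1}$ is $x^{k+1}-x^k-2x^{k+1}=0$. So this oscillating sequence satisfies (4.1).

**Example 5.2** (without (A2)). Let $\Omega=\Re\times[0,1]$, $\mathcal K=\Re_+$, $F\equiv(-1,0)$ and

$$g(x,y)=x_1+y_1-\tfrac12x_2y_2(x_1-y_1)^2.$$

The origin is a solution with multiplier $1$. Take $x^k=(0,1)$ and $p^k=1$, so that $h(x^k)=0$. Since $\theta(1+v)-\frac12\ge v$, the objective in (4.1) is at least $\frac12(1-y_2)y_1^2\ge0$, and it vanishes at $y=(0,1)$. So this constant sequence satisfies (4.1). Its limit is not a solution, because $y=(2,1)$ belongs to $C((0,1))$ and violates (1.1).

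**Example 5.3** (without (A3)). Let $\Omega=\Re^2$, $\mathcal K=\Re_+$, $g=0$ and

$$F(x)=(\max\{x_1,0\},\,\operatorname{sgn}x_2)\ \text{ for }x\ne0,\qquad F(0)=(0,1),$$

where $\operatorname{sgn}0=0$. This operator is monotone, since it selects a subgradient of $\frac12\max\{x_1,0\}^2+|x_2|$. The solutions of (1.1) are the zeros of $F$, such as $(-1,0)$, and they have multiplier $0$. The sequence $x^k=(2^{-k},0)$, $p^k=0$ satisfies (4.1). It converges to the origin, which is not a solution.

**Example 5.4** (without (A4)). Let $\Omega=\Re$, $\mathcal K=\Re_+$, $F\equiv1$ and

$$g(x,y)=(x-y)^2.$$

Here $C(x)=\{x\}$, so every point is a solution. Take $x^k=-k$ and $p^k=0$. Up to a constant, the objective in (4.1) is $\frac12(y-x^{k+1})^2+\frac12(y-x^{k+1})^4$. So this unbounded sequence satisfies (4.1).

## 6 Conclusions

For a monotone operator and a symmetric constraint that is differentiable in its second variable, convergence of the augmented Lagrange method under (A1)–(A4) follows from the one inequality (4.3). At a solution with a multiplier, it shows that $S$ is nonempty. Along the iterates, it shows that distances to points of $S$ do not increase. In the limit, it shows that accumulation points lie in $S$. The examples show that none of (A1)–(A4) can simply be deleted.
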